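# How Smooth Can the Noise of a Diffusion Model Be? A Sharp Threshold for Images with Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite-dimensional diffusion model for images is usually designed so that the Cameron–Martin space of its noise contains the data. For images with edges, this restricts the Sobolev index of that space to $\alpha<1/2$. We ask instead how smooth the noise can be before the forward process stops erasing the image. For binary images obtained by thresholding a Matérn field of smoothness $\nu>1$ in dimension $d\ge2$, the answer is
$$\alpha_c=\frac12+\min\Big\{\frac{d-1}{2\nu},\ \frac d4\Big\}.$$
Below $\alpha_c$, the noised data law is equivalent to pure noise at every positive time, and the exact reverse SDE satisfies a dimension-independent total variation bound. Above $\alpha_c$, the image can be reconstructed without error at every noise level. For planar images with $\nu>4/3$ we also treat $\alpha=\alpha_c$, where an edge is erased at a finite time governed by the slope of the field across it.

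## 1 Introduction

Diffusion models generate data by reversing a process that turns a sample into Gaussian noise (Song et al., 2021). Pidstrigach, Marzouk, Reich and Wang (2024), cited below as PMRW, formulate these models on function spaces. There, choosing the noise means choosing its Cameron–Martin space $U$. For images, they advise taking $U$ as small as possible subject to containing the data. They note that discontinuities rule out $U=H^\alpha$ with $\alpha>1$, and leave the best choice open.

Containing the data is one way to ensure that the forward process *erases* the image, in the sense that noised data and pure noise have the same null sets. The sampler depends on this property. The score is trained on noised data and then evaluated on pure noise. If the two laws are mutually singular, the training loss says nothing about the drift at the points where the sampler starts.

We therefore ask: **how small can $U$ be before an edge survives the forward process?**

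### 1.1 Challenges in Erasing an Edge

An image with a jump does not lie in $H^\alpha$ for $\alpha\ge1/2$. By the Cameron–Martin theorem, an observer who knows the image can then detect it under any amount of noise. Erasure can only come from the randomness of the edge.

At frequencies of order $N$, an edge has squared $U$-norm of order $N^{2\alpha-1}$. There are two evident ways to look for it. One can search through all candidate edges at resolution $1/N$, of which there are about $\exp(N^{(d-1)/\nu})$. One can also measure the energy at these frequencies, whose fluctuations under the noise are of order $N^{d/2}$. Comparing exponents gives $\alpha_c$. The main difficulty is to prove that no other method does better.

### 1.2 Contributions

Theorem 2 identifies the threshold and shows that the transition is from complete erasure to exact recovery. Theorem 3 describes the critical noise in the plane, where both occur with positive probability. Corollary 4 gives a sampling guarantee throughout the range $1/2\le\alpha<\alpha_c$, in which the data neither lie in $U$ nor have a density with respect to a Gaussian measure.

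### 1.3 Related Work

PMRW prove well-posedness under hypotheses that either place the data in $U$ or give them a density with respect to a Gaussian measure. Lim et al. (2025) work in the first regime, Greco (2025) in the second, and Pieper-Sethmacher and Paulin (2026) in both. For our data, these regimes stop at $\alpha=1/2$. We are not aware of an earlier determination of the erasure threshold for this model.

Shamov (2016) identifies absolutely continuous random shifts of a Gaussian measure with subcritical multiplicative chaos. The second moment criterion that we use is classical (Ingster and Suslina, 2003); Abdalla, Paouris and Vershynin (2026) study when such bounds are sharp. Our work lies in verifying it for random hypersurfaces.

The entropy exponent $(d-1)/\nu$ is familiar from edge estimation (Korostelev and Tsybakov, 1993). Arias-Castro et al. (2006, 2008) study the detection of hidden curves and paths in independent noise, and the chains in Appendix D.2 follow the idea of the first of these papers. Our critical case resembles a directed polymer in a long-range correlated environment (Lacoin, 2011). Other tools are credited where they are used.

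### 1.4 A Primer on Random Shifts of Gaussian Measures

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. Let $\Lambda=(1-\Delta)^{1/2}$, $\alpha\ge0$ and $C=\Lambda^{-2\alpha}$. The noise $\xi\sim\mathcal N(0,C)$ is $\Lambda^{-\alpha}$ applied to white noise. It takes values in $H^{-d}$, and its Cameron–Martin space is $U=H^\alpha$, with $\|x\|_U=\|\Lambda^\alpha x\|_2$.

The Gaussian zero–one law (Bogachev, 1998, Section 2.5) says that a set which is invariant up to null sets under all shifts from $U$ has measure $0$ or $1$. Applied to the positivity set of a density, it gives the following fact.

**(Z)** If a finite measure is quasi-invariant under shifts from $U$, its absolutely continuous part with respect to $\mathcal N(0,cC)$, $c>0$, is either zero or equivalent to $\mathcal N(0,cC)$.

Fix a smooth radial $\chi:\mathbb R^d\to[0,1]$, equal to $1$ for $|k|\le1$ and to $0$ for $|k|\ge2$. Let $S_j$ be the Fourier multiplier $\chi(2^{-j}k)$.

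**Lemma 1.** *Let $X$ be a random element of $L^2$ and $A$ an event, jointly independent of $\xi$. Let $(X',A')$ be an independent copy, and let $\gamma>0$. Suppose*
$$M=\limsup_{j\to\infty}\mathbb E\big[1_A1_{A'}\exp(\gamma\langle X,S_jX'\rangle_U)\big]<\infty .$$
*Then $\mathbb P(A,\sqrt\gamma X+\xi\in\cdot)$ has a density with respect to $\mathcal N(0,C)$ whose second moment is at most $M$.*

*Proof.* By the Cameron–Martin formula, the expectation is the second moment of the corresponding density for $\sqrt\gamma S_j^{1/2}X+\xi$. Projecting onto the frequencies $|k|\le2^j$ cannot increase this moment, and it removes $S_j^{1/2}$. The densities of the projections of $\sqrt\gamma X+\xi$ thus form an $L^2$-bounded martingale. Its limit is the required density. ∎

## 2 The Images and the Forward and Reverse SDEs

### 2.1 Image Distribution

Let $g\sim\mathcal N(0,(\tau^2-\Delta)^{-\nu-d/2})$ be a Matérn field, with $\tau>0$. We assume throughout that
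$$\nu>1,\qquad\text{or that}\qquad \nu=1\text{ and }d=2 .$$
The image is $X=\operatorname{sign}g$, and its edge set is $\Gamma=\{g=0\}$. We let $\mu_{\rm data}$ be the law of $X$, conditioned on $g$ taking both signs.

These are the level set priors of geometric inverse problems (Iglesias et al., 2016). Up to boundary conditions and the two grey values, the case $d=2$, $\nu=1$ is the permeability field in the Darcy benchmark of Li et al. (2021).

The mean of $g$ over the torus is a nondegenerate Gaussian variable, independent of the other modes. Varying it changes every nonconstant image, so $\mu_{\rm data}$ has no atoms.

### 2.2 Forward and Reverse SDE

The forward SDE is $dX_t=-\frac12X_t\,dt+dW_t^U$, with $X_0\sim\mu_{\rm data}$. Put
$$v_t=1-e^{-t},\qquad \gamma_t=(e^t-1)^{-1}.$$
The law $\mathbb P_t$ of $X_t$ is that of $\sqrt{v_t}(\sqrt{\gamma_t}X_0+\xi)$. The reverse SDE of PMRW is
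$$dY_t=\tfrac12Y_t\,dt+s(T-t,Y_t)\,dt+dW_t^U,\qquad s(t,x)=-\frac{x-e^{-t/2}\mathbb E[X_0\mid X_t=x]}{v_t}.\tag{1}$$

By pure noise at time $t$ we mean $\pi_t=\mathcal N(0,v_tC)$, the law of the forward process started from zero. The factor $v_t$ matters, since $\pi_t$ and $\mathcal N(0,C)$ are mutually singular.

## 3 Erasure and Recovery

### 3.1 The Threshold

**Theorem 2.** *Let $\alpha_c=\frac12+\min\{\frac{d-1}{2\nu},\frac d4\}$.*

1. *If $\alpha<\alpha_c$, then for every $t>0$ the measures $\mathbb P_t$ and $\pi_t$ are equivalent and $\mathrm{KL}(\mathbb P_t\|\pi_t)<\infty$. Moreover, $\mathrm{KL}(\mathbb P_t\|\pi_t)=O(e^{-t})$ as $t\to\infty$.*
2. *If $\alpha>\alpha_c$, then for every $t>0$ the image $X_0$ is almost surely a measurable function of $X_t$. Moreover, $\mathbb P_t$ is singular to $\mathcal N(0,cC)$ for every $c>0$.*

*Proof (Sketch).* For the first part, we split the inner product in Lemma 1 into frequency bands. For the band at frequency $N$, we condition on the scales of $g$ that are somewhat coarser than $N^{-1/\nu}$. The edge is then still uncertain by more than a wavelength. The inner product becomes a sum of small, nearly centred, finitely dependent terms, and we control the sum of their variances by integrating out the remaining scales one at a time.

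For the second part, we carry out the two tests of Section 1.1. The full proof is in Appendices B and C. ∎

### 3.2 The Critical Noise

For planar images, $\alpha_c=\frac12+\frac1{2\nu}$. At this index, the energy of an edge and its entropy grow at the same rate, so the noise level decides which is larger. Where $g$ is steep, its fluctuations move the edge less, and the edge is easier to find.

**Theorem 3.** *Let $d=2$, $\nu>4/3$ and $\alpha=\alpha_c$. There are constants $0<c_1<c_2$, depending only on $\nu$ and $\tau$, such that the following hold for every $t>0$.*

1. *The law of $X_t$ restricted to the event $\{\max_\Gamma|\nabla g|<c_1(e^t-1)^\nu\}$ is absolutely continuous with respect to $\pi_t$.*
2. *There is a closed set $\hat\Gamma$, measurable with respect to $X_t$, such that almost surely*
$$\{z\in\Gamma:|\nabla g(z)|>c_2(e^t-1)^\nu\}\subset\hat\Gamma\subset\Gamma .$$
*There is also a measurable function of $X_t$ that equals $X_0$ almost surely on $\{\min_\Gamma|\nabla g|>c_2(e^t-1)^\nu\}$.*

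*Consequently, every $\mathbb P_t$ has a nonzero absolutely continuous part and a nonzero singular part with respect to $\pi_t$. The probability of exact recovery tends to $1$ as $t\to0$, while $\mathrm{TV}(\mathbb P_t,\pi_t)\to0$ as $t\to\infty$.*

*Proof (Sketch).* The inner product of two images is controlled by the integral of $|g|^{-1/\nu}$ along the edge of the second image. This integral has exponential tails, at a rate independent of that edge. Conversely, a steep arc has a piecewise polynomial description that is short enough for a search to succeed. The full proof is in Appendix D. ∎

## 4 Implications for Infinite-Dimensional Diffusion Models

### 4.1 Bounding the Distance to the Target Measure

**Corollary 4.** *Let $\alpha<\alpha_c$.*

1. *The reverse SDE (1), started from $\pi_T$, has a weak solution with*
$$\mathrm{TV}(\mathrm{Law}(Y_T),\mu_{\rm data})=O(e^{-T/2}).$$
2. *For every $t>0$, the denoiser satisfies $\mathbb E\big\|\mathbb E[X_0\mid X_t]\big\|_U^2<\infty$.*

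*Proof.* The time reversal of the forward process is a weak solution of (1) with initial law $\mathbb P_T$ (PMRW, Section 3.1). Following their Section 3.2, reweight it by $(d\pi_T/d\mathbb P_T)(Y_0)$, which exists by Theorem 2. This preserves the driving Wiener process and changes the path law by $\mathrm{TV}(\pi_T,\mathbb P_T)$. Pinsker's inequality gives the first claim.

Write $K(\gamma_t)=\mathrm{KL}(\mathbb P_t\|\pi_t)$. For a finite Fourier projection $\Pi$, the I–MMSE identity (Guo et al., 2005) expresses the relative entropy of the projected laws as
$$\frac12\int_0^{\gamma_t}\mathbb E\big\|\mathbb E[\Pi X_0\mid\Pi(\sqrt aX_0+\xi)]\big\|_U^2\,da .$$
The integrand is nondecreasing, so its value at $a=\gamma$ is at most $2K(2\gamma)/\gamma$. Let $\Pi$ increase to the identity. Martingale convergence of each Fourier coefficient and Fatou's lemma give the second claim. ∎

### 4.2 Guidance on the Choice of Noise

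There are three regimes.

| Index | Data in $U$? | Forward process | $X_0-\mathbb E[X_0\mid X_t]$ |
|---|---|---|---|
| $\alpha<1/2$ | yes | erases the image | lies in $U$ |
| $1/2\le\alpha<\alpha_c$ | no | erases the image | lies outside $U$ |
| $\alpha>\alpha_c$ | no | retains the image | vanishes |

In the middle regime, the drift $-x/v_t$ has finite score matching loss in the $U$-norm, but the denoising loss is infinite in that norm. This is a concrete instance of the possibility raised in Section 2.4 of PMRW. The denoising objective then requires a weaker norm.

Matching the regularity of the noise samples to that of the images would give $\alpha=(d+1)/2$, which always exceeds $\alpha_c$. In the plane, even noise with power spectrum $|k|^{-2}$ is too smooth when $\nu>1$. The planar threshold is $3/4$ for $\nu=2$, and it reaches the value $1$ suggested as an upper bound by PMRW when $\nu=1$.

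### 4.3 Limitations

Corollary 4 concerns the exact score and does not assert uniqueness of solutions. We treat the critical case only for $d=2$ and $\nu>4/3$.

At a finite frequency cutoff $N$, every noise erases the image eventually. Theorem 2 shows that the time required is bounded in $N$ below $\alpha_c$ and diverges above it. It does not compare the performance of trained networks at a fixed resolution.

## 5 Summary

The noise of a diffusion model can erase images that lie outside its Cameron–Martin space. For level set images, the admissible Sobolev index exceeds that of the data by $\min\{(d-1)/(2\nu),d/4\}$. Beyond this index the forward process loses no information. At the index itself, sufficiently regular planar images are erased at a random finite time.

## Appendix A. A Multiscale Decomposition of the Field

In the appendices, $g$ is unconditioned unless stated otherwise. Almost sure statements persist after conditioning on $g$ taking both signs. The letters $c,C$ now denote constants.

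Fix a large even integer $m>\max(\nu,\alpha)$; a further lower bound is imposed in Appendix B. At scale $j$, write $N=2^j$ and $\varepsilon=1/N$. The notation $A\lessapprox B$ means $A\le Cj^CB$, where $C$ depends only on $d,\nu,\tau,\alpha,m$. Let $\mathcal D_k$ be the closed dyadic cubes of side $\ell_k=2^{-k}$, and let $3Q$ be the concentric triple of $Q$.

### A.1 Finite Range Components

We use the construction of Bauerschmidt (2013). Choose an even Schwartz function $\varphi\ge0$ with $\varphi(0)>0$, Fourier support in $[-1,1]$, and $\int_0^\infty a^{2\nu+d-1}\varphi(a)\,da=1$. The covariance operator of $g$ is then
$$\int_0^\infty a^{2\nu+d-1}\varphi\big(a\sqrt{\tau^2-\Delta}\big)\,da .$$
For $a<1/2$, the integrand has kernel $a^{2\nu-1}\kappa_a(y/a)$, where
$$\kappa_a(y)=(2\pi)^{-d}\int\varphi\big(\sqrt{a^2\tau^2+|\omega|^2}\big)e^{i\omega\cdot y}\,d\omega .$$

By finite propagation speed for the Klein–Gordon equation, $\kappa_a$ is supported in the unit ball. Fix $k_0\ge4$ large. For $a\le\ell_{k_0}$, the functions $\kappa_a$ are even and bounded in every $C^i$ norm. Their Fourier transforms are bounded below on a fixed ball around zero, so $\kappa_a(0)\pm\kappa_a(y)\ge c\min(1,|y|^2)$.

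Write $g=\sum_{k\ge k_0}g_k$ with independent components, where $g_{k_0}$ corresponds to $a>\ell_{k_0}$ and $g_k$, for $k>k_0$, to $\ell_k<a\le2\ell_k$. Set
$$G_k=\sum_{i\le k}g_i,\qquad \zeta_k=g-G_k,\qquad \mathcal F_k=\sigma(g_i:i\le k).$$
The field $g_k$ has dependence range $2\ell_k$ for $k>k_0$. The field $\zeta_k$ has range $\ell_k$ and variance $\sigma_k^2\asymp\ell_k^{2\nu}$. With $\ell=\ell_k$, its correlation function $\varrho_k$ satisfies
$$1-|\varrho_k(y)|\ge c\min(1,|y|/\ell)^2,\tag{2}$$
$$|\nabla^i\varrho_k(y)|\le C_i\,(|y|/\ell)^2\,|y|^{-i}\log(e\ell/|y|)\qquad(i\ge1,\ 0<|y|\le\ell).\tag{3}$$
For (2), keep only $a\in[\ell/2,\ell]$. For (3), only $a\in[|y|,\ell]$ contribute. For these, $|\nabla_y^i[\kappa_a(y/a)]|\le C_ia^{-2}|y|^{2-i}$ and $a^{2\nu-2}\le\ell^{2\nu-2}$.

Define
$$L_k=\max_{k_0\le l\le k}\ \max_{0\le i\le m}\ l^{-1}\ell_l^{\,i-\nu}\|\nabla^ig_l\|_\infty,\qquad L=\sup_kL_k .$$
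On unit cubes, the $C^m$ norms of the rescaled fields $\ell_l^{-\nu}g_l(\ell_l\,\cdot)$ have uniformly Gaussian tails. A union bound gives $\mathbb P(L>j)\le Ce^{-cj^2}$.

Put $\Omega_k=\{L_k\le j\}\in\mathcal F_k$. For $k\le2j$, summing over scales gives, on $\Omega_k$,
$$\|\nabla^iG_k\|_\infty\lessapprox\ell_k^{1-i}\quad(1\le i\le m),\qquad \|\nabla^mG_k\|_\infty\lessapprox\ell_k^{\nu-m}.\tag{4}$$
On $\{L\le j\}$ we also have $\|\zeta_k\|_\infty\lessapprox\ell_k^\nu$.

### A.2 Exponential Moments

Let $q=8^d$, and colour the cubes of $\mathcal D_k$ by their integer coordinates modulo $8$. The restrictions of $\zeta_k$ to the tripled cubes of one colour are independent. The same holds for $g_k$ when $k>k_0$.

Suppose that variables $|W_Q|\le1/q$ are independent within each colour. Hölder's inequality across colours, as in Janson (2004), and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E\exp\sum_QW_Q\le\exp\sum_Q\big(\mathbb EW_Q+q\,\mathbb EW_Q^2\big).\tag{5}$$
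Iterating this yields a multiscale analogue of Khasminskii's lemma.

**Lemma 5.** *Let $k_0\le k_1\le n$. For $Q\in\mathcal D_n$, let $V_Q\in[0,b]$ be a function of $g|_{3Q}$, and put $V=\sum_QV_Q$. Suppose that for all $k_1\le k\le n$ and $B\in\mathcal D_k$,*
$$\bar V_B:=\sum_{Q\subset B}\mathbb E[V_Q\mid\mathcal F_k]\le b\quad\text{on }\Omega_k .$$
*Suppose also that $\mathbb E[V\mid\mathcal F_{k_1}]\le b$ on $\Omega_{k_1}$. Then $\mathbb E[1_{\Omega_n}e^{V/(4qnb)}]\le2$.*

*Proof.* Put $V^{(k)}=\mathbb E[V\mid\mathcal F_k]$, and let $0<a\le1/(qb)$. Applying (5) to $\zeta_n$ gives
$$\mathbb E[e^{aV}\mid\mathcal F_n]\le e^{a(1+qab)V^{(n)}}.$$
For $B\in\mathcal D_k$, the variable $\bar V_B$ is a function of $G_k|_{3B}$ and equals $\min(\bar V_B,b)$ on $\Omega_k$. Applying (5) to $a\min(\bar V_B,b)$ gives, for $k>k_1$,
$$\mathbb E[1_{\Omega_k}e^{aV^{(k)}}\mid\mathcal F_{k-1}]\le1_{\Omega_{k-1}}e^{a(1+qab)V^{(k-1)}}.$$
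Start from $a_0=1/(4qnb)$. While $a\le2a_0$, each step multiplies $a$ by at most $1+1/(2n)$. There are at most $n$ steps, so $a$ stays below $2a_0$. The final bound is $e^{2a_0b}\le2$. ∎

### A.3 Filters

Fix a smooth radial $\psi$, supported in the unit ball, whose moments of order less than $m$ vanish and with $\hat\psi(k)\ne0$ for $1/4\le|k|\le4$. One may take $\Delta^{m/2}$ of a narrow bump. Put $\psi_j=N^d\psi(N\cdot)$. Then
$$|\psi_j*f(z)|\le C\varepsilon^m\sup_{|y|\le\varepsilon}|\nabla^mf(z+y)|,\qquad \operatorname{Var}\langle\psi_j*\xi,f\rangle\le CN^{-2\alpha}\|f\|_2^2 .\tag{6}$$

## Appendix B. Erasure Proof

Let $\alpha<\alpha_c$. Put
$$\theta=2\alpha_c-1=\min\{(d-1)/\nu,\ d/2\},\qquad \eta=\min(1,\alpha_c-\alpha),$$
and take $m\ge8d^2/\eta$. Write $u=\psi_j*X$. Let $D_j(z)$ be the average of $|X(z+y)-X(z)|$ over $|y|\le\varepsilon$, so that $|u|\le CD_j\le2C$.

### B.1 Conditional Estimates

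**Lemma 6.** *Let $k_0\le k\le j$ and $\ell=\ell_k$. On $\Omega_k$, the following hold.*

- *(a) $\mathbb E[D_j(z)\mid\mathcal F_k]\lessapprox\varepsilon\ell^{-\nu}$.*
- *(b) $\int_B\mathbb E[D_j\mid\mathcal F_k]\lessapprox\varepsilon\ell^{d-1}$ for $B\in\mathcal D_k$.*
- *(c) $|\mathbb E[u(z)\mid\mathcal F_k]|\lessapprox(\varepsilon\ell^{-\nu})^m$.*
- *(d) $|\mathbb E[u(z)u(w)\mid\mathcal F_k]|\lessapprox\big(\varepsilon\ell^{1-\nu}/\min(\ell,|z-w|)\big)^m$ for $|z-w|\ge4\varepsilon$.*

*Proof.* Put $f=G_k/\sigma_k$, and let $\Phi$ be the standard normal distribution function. By (4), $|\nabla^if|\lessapprox\ell^{1-\nu-i}$ for $1\le i\le m$.

Two standard Gaussians with correlation $\varrho$ lie on opposite sides of a given level with probability at most $C\sqrt{1-\varrho}$. This follows by conditioning on their difference. For $|y|\le\varepsilon$, change the argument from $z$ to $z+y$ first in $G_k$ and then in $\zeta_k$. Using (3), we obtain
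$$\mathbb P(X(z+y)\ne X(z)\mid\mathcal F_k)\lessapprox|\Phi(f(z+y))-\Phi(f(z))|+\varepsilon/\ell .$$
This proves (a), and reduces (b) to $\int_{3B}|\nabla\Phi(f)|\lessapprox\ell^{d-1}$.

By (4), there is a polynomial $P$ of degree less than $m$ with $|f-P|\le R$ and $|\nabla(f-P)|\le R/\ell$ on $3B$, where $R\lessapprox1$. Put $\omega(x)=\sup_{|a|\le R}\Phi'(x+a)$, so that $\int\omega\lessapprox1$. Then
$$|\nabla\Phi(f)|\le\omega(P)|\nabla P|+R/\ell .$$
On a line in the $i$-th coordinate direction, $P$ has at most $m$ intervals of monotonicity. The integral of $\omega(P)|\partial_iP|$ along that line is therefore at most $m\int\omega$. Integrating over lines proves (b).

For (c), we have $\mathbb E[X\mid\mathcal F_k]=2\Phi(f)-1$ and $\ell^{1-\nu-i}\le\ell^{-\nu i}$. Apply the chain rule and (6).

For (d), write
$$\mathbb E[X(z)X(w)\mid\mathcal F_k]=\Theta\big(f(z),f(w),\varrho_k(z-w)\big),$$
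where $\Theta(a,b,\varrho)$ is the expected product of the signs of two unit variance Gaussians with means $a,b$ and correlation $\varrho$. Differentiating their density, and using $\partial_\varrho\Theta=\partial_a\partial_b\Theta$, gives
$$|\partial_a^i\partial_\varrho^l\Theta|\le C(1-|\varrho|)^{-i/2-l}.$$

Let $\rho=\min(\ell,|z-w|)$, and assume $|z-w|\ge2\varepsilon$. By (2), each factor $\nabla^if$ in the chain rule costs an additional $C\ell/\rho$, and each factor $\nabla^i\varrho_k$ costs $C(\ell/\rho)^2$. Since $\nu\ge1$, (3) and (4) give
$$(\ell/\rho)|\nabla^if|+(\ell/\rho)^2|\nabla^i\varrho_k|\lessapprox(\ell^{1-\nu}/\rho)^i .$$
The $m$-th derivatives in $z$ are thus $\lessapprox(\ell^{1-\nu}/\rho)^m$. Convolve with $\psi_j$ in both variables and apply (6) in $z$. ∎

**Lemma 7.** *There are events $E_j\subset\{L\le j\}$ with $\mathbb P(E_j^c)\le Ce^{-cj^2}$, on which $\int_B|u|\lessapprox\varepsilon\ell^{d-1}$ for every cube $B$ of side $\ell\in[\varepsilon,1]$.*

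*Proof.* Fix $B_0\in\mathcal D_{k_1}$ with $k_0\le k_1\le j$. For $Q\in\mathcal D_j$, let $V_Q=\int_QD_j$ if $Q\subset B_0$, and $V_Q=0$ otherwise. By Lemma 6(b), Lemma 5 applies with $n=j$ and $b\lessapprox\varepsilon\ell_{k_1}^{d-1}$. Hence
$$\mathbb P\Big(L\le j,\ \int_{B_0}D_j>4qj^3b\Big)\le2e^{-j^2}.$$
Take a union bound over the $O(2^{jd})$ choices of $B_0$. Any other cube is covered by boundedly many dyadic cubes of comparable side. ∎

### B.2 A Single Frequency Band

**Proposition 8.** *The following holds for all large $j$. Let $h$ be a deterministic function with $\int_B|h|\le N^{\theta-\eta}\ell^{d-1}$ for every cube $B$ of side $\ell\in[\varepsilon,1]$. Then*
$$\mathbb E\Big[1_{\{L\le j\}}\exp\int hu\Big]\le3 .$$

*Proof.* Put $A=N^{\theta-\eta}$ and $\eta'=\eta/(4d)$, so that $m\eta'\ge2d$. Let $n$ be the largest integer with $\ell_n^\nu\ge N^{\eta'-1}$. Then $k_0\le n\le j$ for large $j$.

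For $Q\in\mathcal D_n$, the variable $R_Q=\int_Qhu$ is a function of $g|_{3Q}$. Since $\theta\le(d-1)/\nu$,
$$|R_Q|\le CA\ell_n^{d-1}\le CN^{-3\eta/4}.$$
With $V=\sum_QR_Q^2$, inequality (5) gives
$$\mathbb E\big[e^{\int hu}\mid\mathcal F_n\big]\le\exp\Big(\int h\,\mathbb E[u\mid\mathcal F_n]+q\,\mathbb E[V\mid\mathcal F_n]\Big).\tag{7}$$
On $\Omega_n$, Lemma 6(c) shows that the first term is $\lessapprox AN^{-2d}$, which tends to zero.

We check the hypotheses of Lemma 5 for $V_Q=R_Q^2$. Let $k_0\le k\le n$, $\ell=\ell_k$ and $B\in\mathcal D_k$. Put $\delta=N^{\eta'-1}\ell^{1-\nu}$, which lies in $[4\varepsilon,\ell]$. Use Lemma 6(d) when $|z-w|\ge\delta$. Otherwise use Lemma 6(a) and the boundedness of $u$. On $\Omega_k$, this gives
$$\begin{aligned}
\sum_{Q\subset B}\mathbb E[R_Q^2\mid\mathcal F_k]&\le\iint_{B\times B}|h(z)h(w)|\,\big|\mathbb E[u(z)u(w)\mid\mathcal F_k]\big|\,dz\,dw\\
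&\lessapprox(A\ell^{d-1})(A\delta^{d-1})\,\varepsilon\ell^{-\nu}+A^2N^{-2d}\\
&=A^2N^{(d-1)\eta'}\,N^{-d}\ell^{\,2(d-1)-\nu d}+A^2N^{-2d}.
\end{aligned}$$
A power of $\ell$ on $[N^{-1/\nu},1]$ is largest at an endpoint, so
$$N^{-d}\ell^{\,2(d-1)-\nu d}\le\max\{N^{-2(d-1)/\nu},N^{-d}\}=N^{-2\theta}.$$
The two endpoints correspond to the two terms in $\alpha_c$.

The sum is therefore $\lessapprox N^{-7\eta/4}$. Since $\mathcal D_{k_0}$ has boundedly many cubes, Lemma 5 applies with $k_1=k_0$ and $b=N^{-\eta}$ for large $j$. We may also assume $q\le1/(4qnb)$. By Jensen's inequality,
$$\mathbb E\big[1_{\Omega_n}e^{q\mathbb E[V\mid\mathcal F_n]}\big]\le\mathbb E[1_{\Omega_n}e^{qV}]\le2 .$$
Together with (7), this proves the claim. ∎

### B.3 Proof of Theorem 2, Part 1

Fix $\gamma=\gamma_t$, and let primes denote an independent copy. The multiplier of $S_j-S_{j-1}$ is supported in $N/2\le|k|\le2N$, where $\hat\psi(k/N)\ne0$. We can therefore write
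$$\Lambda^{2\alpha}(S_j-S_{j-1})f=N^{2\alpha}\,\psi_j*\omega_j*\psi_j*f .$$
The multiplier of $\omega_j$ is a uniformly smooth, compactly supported function of $k/N$, so $\sup_j\|\omega_j\|_1<\infty$. Thus
$$I_j:=\langle X,(S_j-S_{j-1})X'\rangle_U=\int h_j\,(\psi_j*X),\qquad h_j=N^{2\alpha}\omega_j*\psi_j*X'.$$

The bound of Lemma 7 holds for all translates of a cube, so it survives convolution with $\omega_j$. On $E_j'$ we obtain
$$\int_B|h_j|\lessapprox N^{2\alpha-1}\ell^{d-1}\le N^{\theta-2\eta}\ell^{d-1}.$$
Apply Proposition 8 to $\gamma j^2h_j$, conditionally on the primed copy. For some $J_0=J_0(\gamma)\ge2$ and all $j\ge J_0$,
$$\mathbb E[1_{E_j}1_{E_j'}e^{\gamma j^2I_j}]\le3 .$$

Let $A_J=\bigcap_{j\ge J}E_j$ for $J\ge J_0$. We have $\langle X,S_{J-1}X'\rangle_U\le C4^{\alpha J}$ and $\sum_{j\ge J}j^{-2}\le1$. Hölder's inequality with exponents $j^2$ yields
$$\sup_{i\ge J}\mathbb E\big[1_{A_J}1_{A_J'}e^{\gamma\langle X,S_iX'\rangle_U}\big]\le3\exp(C\gamma4^{\alpha J}).$$

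Partition the event that $g$ takes both signs according to the first $J\ge J_0$ for which $A_J$ occurs. The pieces have probabilities $p_J\le Ce^{-cJ^2}$. Relative entropy is convex and is at most the logarithm of the second moment of the density. By Lemma 1,
$$\Big(\sum_Jp_J\Big)\mathrm{KL}(\mathbb P_t\|\pi_t)\le\sum_Jp_J\Big(\log3+C\gamma4^{\alpha J}+2\log\frac1{p_J}\Big)<\infty .$$
In particular $\mathbb P_t\ll\pi_t$. Since $\mathbb P_t$ is a mixture of translates of $\pi_t$, it is quasi-invariant under $U$, and (Z) gives equivalence.

Finally, for $t\ge1$, the law of $\sqrt{\gamma_t}X_0+\xi$ arises from that of $\sqrt{\gamma_1}X_0+\xi$ by the Ornstein–Uhlenbeck kernel with correlation $\sqrt{\gamma_t/\gamma_1}$. By the Gaussian logarithmic Sobolev inequality (Gross, 1975), this kernel contracts entropy relative to the law of $\xi$ by the factor $\gamma_t/\gamma_1=O(e^{-t})$. ∎

## Appendix C. Recovery Proof

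Here $g$ is conditioned to take both signs. We observe $Z=e^{t/2}X_t=X+\gamma^{-1/2}\xi$, and constants may depend on $\gamma=\gamma_t$.

### C.1 Two Lemmas

The first lemma is a version of a familiar rigidity property of integer-valued functions (Brezis, 2002).

**Lemma 9.** *Let $f$ be bounded and integer-valued, and let $B$ be an open ball or the torus. If $\|\psi_j*f\|_{L^2(B)}^2=O(N^{-1-\eta})$ for some $\eta\in(0,1)$, then $f$ is almost everywhere constant on $B$.*

*Proof.* The function $f_j=(S_j-S_{j-1})f$ is the convolution of $\psi_j*f$ with a Schwartz kernel at scale $1/N$. On compact subsets of $B$, it follows that
$$\|f_j\|_2+N^{-1}\|\nabla f_j\|_2=O(N^{-(1+\eta)/2}).$$
Summing over $j$ gives $\|f(\cdot+y)-f\|_2^2=O(|y|^{1+\eta})$ locally in $B$. The difference is integer-valued, so its $L^1$ norm obeys the same bound. Hence the distributional gradient of $f$ vanishes on $B$. ∎

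**Lemma 10.** *Almost surely, $g$ takes both signs in every neighbourhood of every point of $\Gamma$. If $\nu>1$ and $\alpha>1/2$, then $X$ is almost surely a measurable function of $(\Gamma,Z)$.*

*Proof.* Since the constant mode of $g$ has a density, the maximum and minimum of $g$ on each closed rational ball are almost surely nonzero. This gives the first claim.

For $\nu>1$, the field is $C^1$. Along any fixed line, its critical values form a null set. By the constant mode and Fubini's theorem, $g$ almost surely has only simple zeros on almost every axis-parallel line. If two such fields have the same zero set, the product of their signs is constant along these lines, and hence constant almost everywhere.

Given $\Gamma$, there are thus at most two possible images, $x$ and $-x$. Lemma 9 shows that $x\notin U$. The two conditional laws of $Z$ are therefore mutually singular, by the Cameron–Martin theorem. ∎

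### C.2 Proof of Theorem 2, Part 2

**Case 1: $2\alpha-1>(d-1)/\nu$.** Choose $\eta\in(0,1/2)$ with
$$2\alpha-(1+\eta)(d-1)/\nu\ge1+\eta .$$
Choose $r=\ell_n$ with $r^\nu\asymp N^{-1-\eta}$.

We first construct a finite family of candidate images. For any deterministic sequence $a_j>0$, Markov's inequality and the Borel–Cantelli lemma give
$$\operatorname{Leb}\{|g|\le a_j\}\le j^2a_j\quad\text{for all large }j,\text{ almost surely}.\tag{8}$$
Also $L\le j$ eventually. By (4), we then have $|g|\lessapprox r$ on every cube of $\mathcal D_n$ that meets $\Gamma$. By (8), the number of these cubes is $\lessapprox r^{1-d}$.

On each such cube, $g$ differs by $\lessapprox r^\nu$ from the Taylor polynomial of $G_n$ of degree $m-1$. In the variable rescaled to the unit cube, round its coefficients to multiples of $r^\nu$. This leaves at most $r^{-C}$ possible polynomials. Let $\tilde X$ be the sign of the rounded polynomial on these cubes, and let $\tilde X=X$ elsewhere.

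The remaining cubes form $\lessapprox r^{1-d}$ connected components, since each component touches a cube meeting $\Gamma$. The image is constant on each component. Thus, for large $j$, $\tilde X$ belongs to a deterministic family $\mathcal X_j$, and
$$\log|\mathcal X_j|\lessapprox r^{1-d},\qquad \|X-\tilde X\|_2^2\lessapprox N^{-1-\eta}.$$
The second bound uses (8) again.

By (6) and a union bound, almost surely for all large $j$,
$$|\langle\psi_j*\xi,f\rangle|\lessapprox N^{-\alpha}r^{(1-d)/2}\|f\|_2\qquad\text{for all }f\in\psi_j*(\mathcal X_j-\mathcal X_j).\tag{9}$$

Let $X'$ be a conditionally independent copy of $X$ given $Z$, and put $\xi'=\sqrt\gamma(Z-X')$. The pair $(X',\xi')$ has the law of $(X,\xi)$, so it has the same almost sure properties. Set
$$w=\psi_j*(X-X')=\gamma^{-1/2}\psi_j*(\xi'-\xi),\qquad \tilde w=\psi_j*(\tilde X-\tilde X').$$
We have $\|\tilde w\|_2^2\le\langle w,\tilde w\rangle+\|w-\tilde w\|_2\|\tilde w\|_2$. Applying (9) to $\xi$ and $\xi'$ gives
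$$\|w\|_2^2\lessapprox N^{-2\alpha}r^{1-d}+N^{-1-\eta}\lessapprox N^{-1-\eta}.$$
By Lemma 9 with $\eta/2$, the function $X-X'$ is constant. Both images take both values $\pm1$, so $X=X'$. The conditional law of $X$ given $Z$ is therefore a point mass.

**Case 2: $d/2<2\alpha-1\le(d-1)/\nu$.** This forces $d\ge3$, and hence $\nu>1$. Fix $0<\eta<\min(1,2\alpha-1-d/2)$. For a rational ball $B$, put
$$T_j=\|\psi_j*Z\|_{L^2(B)}^2-\gamma^{-1}\mathbb E\|\psi_j*\xi\|_{L^2(B)}^2,\qquad e_j=\|\psi_j*X\|_{L^2(B)}^2 .$$
The term of $T_j$ that is quadratic in $\xi$ has variance at most
$$C\sum_k|\hat\psi(k/N)|^4(1+|k|)^{-4\alpha}\le CN^{d-4\alpha}.$$
Given $X$, the linear term has variance at most $CN^{-2\alpha}e_j$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely for large $j$,
$$|T_j-e_j|\le e_j/2+Cj^2N^{d/2-2\alpha}.$$

Hence $T_j=O(N^{-1-\eta})$ if and only if $e_j=O(N^{-1-\eta})$. This holds if $\bar B\cap\Gamma=\emptyset$. By Lemmas 9 and 10, it fails if $B\cap\Gamma\ne\emptyset$. So $Z$ determines $\Gamma$, and Lemma 10 shows that it determines $X$.

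**Singularity.** Partition the image space into $n$ sets of $\mu_{\rm data}$-measure $1/n$. Since $X_t$ determines $X_0$, this splits $\mathbb P_t$ into $n$ mutually singular measures, each quasi-invariant under $U$. Fix any positive multiple of the noise. By (Z), at most one of the pieces has a nonzero absolutely continuous part with respect to its law. That part has mass at most $1/n$, and $n$ is arbitrary. ∎

## Appendix D. Proof of Theorem 3

Let $d=2$, $\nu>4/3$, $\gamma=\gamma_t$ and $\beta=2\alpha-1=1/\nu$.

First, $\nabla g\ne0$ on $\Gamma$ almost surely. Indeed, $g\in C^{1,a}$ for some $a\in(1/3,1)$. On $\{\|g\|_{C^{1,a}}\le R\}$, a degenerate zero in a square of side $r$ forces $|g|\le CRr^{1+a}$ and $|\nabla g|\le CRr^a$ at its centre. This has probability $O(r^{1+3a})=o(r^2)$. Sum over the squares, let $r\to0$, and then let $R\to\infty$. Thus $\Gamma$ is a finite union of disjoint closed $C^1$ curves. Integrals over curves below are with respect to length.

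### D.1 Shallow Edges Are Erased

Let $\lambda=c_1\gamma^{-\nu}$. The fields with $0<|\nabla g|<\lambda$ on $\Gamma$ form an open subset of $C^1(\mathbb T^2)$. By inner regularity, it suffices to verify Lemma 1 for $A=\{g\in\mathcal K\}$, where $\mathcal K$ is a compact subset of this set. Constants that depend on $\mathcal K$ are marked accordingly.

By compactness, there is $\rho\in(0,1/8)$ with the following properties for all $g\in\mathcal K$. In each disc of radius $2\rho$ centred on $\Gamma$, the edge is a single graph of slope at most $1/10$, and $|\nabla g|\le\lambda$. The length of $\Gamma$ and its number of components are at most $C_{\mathcal K}$.

**Step 1: Bounding the inner product.** Write $\Lambda^{2\alpha}=(1-\Delta)\Lambda^{2\alpha-2}$. The kernel of $S_j\Lambda^{2\alpha-2}$ is bounded by $C|z|^{-2\alpha}$, uniformly in $j$, as one sees by summing its dyadic pieces. The measure $|\nabla X|$ is twice the length measure on $\Gamma$. Hence
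$$\langle X,S_jX'\rangle_U\le1+C\int_{\Gamma'}\int_\Gamma|z-w|^{-2\alpha}\,dw\,dz .$$
The inner integral is at most $C\operatorname{dist}(z,\Gamma)^{-\beta}+C_{\mathcal K}$. Within distance $\rho$ of $\Gamma$, we have $|g(z)|\le\lambda\operatorname{dist}(z,\Gamma)$. For $g,g'\in\mathcal K$, it follows that
$$\gamma\langle X,S_jX'\rangle_U\le\gamma C_{\mathcal K}+Cc_1^\beta\int_{\Gamma'}|g|^{-\beta}.\tag{10}$$

**Step 2: Conditional variances.** Fix $g'\in\mathcal K$, and let $g$ be the unconditioned Gaussian field. Cut each component of $\Gamma'$ into two arcs of equal length. Let $\Gamma''$ consist of one arc from each component. Parametrize these arcs consecutively by length, leaving a gap of length one between arcs. This gives a map $z(\cdot)$ on a subset of $[0,C_{\mathcal K}]$ with
$$|z(a)-z(b)|\ge\tfrac12\min(|a-b|,\rho).$$

For parameters $0=a_0<a_1<\dots<a_n$ and $i\ge1$, put $z_i=z(a_i)$, $r_i=a_i-a_{i-1}$ and $\bar r_i=\min(r_i,\rho)$. Set $\bar r_0=\rho$. We claim the following form of local nondeterminism (compare Berman, 1973):
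$$\operatorname{Var}\big(g(z_i)\mid g(z_1),\dots,g(z_{i-1})\big)^{1/2}\ge c\,\bar r_i\max(\bar r_i,\bar r_{i-1})^{\nu-1}.\tag{11}$$

The case $i=1$ is immediate. For $i\ge2$, Cauchy–Schwarz in the Cameron–Martin space of $g$ bounds the left side below by $c|\phi(z_i)|/\|\phi\|_{H^{\nu+1}}$, for any $\phi$ vanishing at the earlier points. A bump of radius $\bar r_i/2$ at $z_i$ gives $c\bar r_i^\nu$. This suffices unless $\bar r_i\le\bar r_{i-1}/4$.

In the remaining case, take
$$\phi(z)=e\cdot(z-z_{i-1})\,\chi\big(4(z-z_{i-1})/\bar r_{i-1}\big),$$
where $e$ is the unit vector from $z_{i-1}$ towards $z_i$. This function vanishes at all earlier points. It satisfies $\phi(z_i)\ge\bar r_i/2$ and $\|\phi\|_{H^{\nu+1}}\le C\bar r_{i-1}^{1-\nu}$. This proves (11).

**Step 3: Moments.** Since $\beta<1$, a Gaussian variable $W$ of variance $\sigma^2$ and any mean satisfies $\mathbb E|W|^{-\beta}\le C\sigma^{-\beta}$. Use (11), the identity $(\nu-1)\beta=1-\beta$, and $\sum_ir_i\le C_{\mathcal K}$. We obtain
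$$\mathbb E\Big(\int_{\Gamma''}|g|^{-\beta}\Big)^n\le n!\,C^ne^{C_{\mathcal K}/\rho}\int_{\mathbb R_+^n}\prod_{i=1}^n\bar r_i^{-\beta}\max(\bar r_i,\bar r_{i-1})^{\beta-1}e^{-r_i/\rho}\,dr .$$

Let $b=(1-\beta)/2$. For $0<x\le\rho$, splitting the integral at $x$ and at $\rho$ shows that
$$\int_0^\infty\bar r^{-\beta-b}\max(\bar r,x)^{\beta-1}e^{-r/\rho}\,dr\le(2/b+1)\,x^{-b}.$$
Insert the factor $(\rho/\bar r_n)^b\ge1$, and integrate successively in $r_n,\dots,r_1$. The $n$-th moment is then at most $n!\,C^ne^{C_{\mathcal K}/\rho}$, with $C$ independent of $\mathcal K$.

The same bound holds for the other half of $\Gamma'$. By Cauchy–Schwarz, the exponential of the right side of (10) has bounded expectation once $c_1$ is small. This choice of $c_1$ does not depend on $\mathcal K$ or $t$. Lemma 1 now proves part 1.

### D.2 Steep Edges Are Recovered

**Step 1: Polynomial approximation along the edge.** For $r=\ell_n$, define
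$$F_r(z)=r^{-\nu}\inf_{\deg P<m}\ \sup_{|w-z|\le10r}|g(w)-P(w)| .$$
Apply Taylor's theorem to $g_k$ for $k\le n$, and the supremum bound for $k>n$. This gives
$$\|F_r(z)\|_{L^2(\mathbb P)}\le C\sum_{k\le n}(r/\ell_k)^{m-\nu}+C\sum_{k>n}(k-n)(\ell_k/r)^\nu\le C_0 .$$
For fixed $k$, replacing $g$ by $\zeta_k$ changes $F_r(z)$ by $O(r^{m-\nu})$ in $L^2(\mathbb P)$, and makes it independent of $\mathcal F_k$. Hence $F_r-\mathbb EF_r\to0$ weakly in $L^2(\mathbb P\otimes dz)$.

Let $B'$ be a rational disc, and let $A$ be a measurable set of pairs $(g,a)$ with $a\in\mathbb R$. Test the weak convergence against $1_A(g,g(z))1_{B'}(z)|\nabla g(z)|$. The coarea formula and Fatou's lemma give
$$\mathbb E\int1_A(g,a)\Big(\liminf_{n}\int_{\{g=a\}\cap B'}F_r\Big)da\le C_0\,\mathbb E\int1_A(g,a)\operatorname{length}(\{g=a\}\cap B')\,da .$$
Since $A$ is arbitrary, the integrands satisfy this inequality almost surely for almost every $a$. The laws of $g-a$ and $g$ are equivalent, and $F_r$ is unchanged by adding constants. Therefore, almost surely for all rational discs $B'$,
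$$\liminf_{n\to\infty}\int_{\Gamma\cap B'}F_r\le C_0\operatorname{length}(\Gamma\cap B').\tag{12}$$

**Step 2: The test.** Let $\lambda=c_2\gamma^{-\nu}$. A small constant $\delta$ and a large constant $C_1$ will be fixed below, independently of $\lambda$ and $\gamma$. Given $r=\ell_n$, choose $N=2^j$ with $\delta\lambda\le Nr^\nu<2\delta\lambda$. Since $\nu>1$, we have $\varepsilon/r\to0$.

A *chain* of length $p\ge n$ consists of distinct squares $Q_1,\dots,Q_p\in\mathcal D_n$, with centres $z_i$, and polynomials $P_i$ of degree less than $m$ in $(z-z_i)/r$, with coefficients in $r^\nu\mathbb Z$. We require
$$|z_{i+1}-z_i|\le4r,\qquad \sup_{Q_1}|P_1|\le1/r,\qquad \sum_{i<p}\sup_{Q_{i+1}}|P_{i+1}-P_i|\le C_1pr^\nu .$$

There are at most $e^{Cp}$ chains of length $p$. The first square and polynomial allow $r^{-C}\le e^{Cp}$ choices, and the other squares allow $e^{Cp}$. The integers $b_i=1+\lceil r^{-\nu}\sup_{Q_{i+1}}|P_{i+1}-P_i|\rceil$ have sum $O(p)$, so they also allow $e^{Cp}$ choices. Given these, there are at most $\prod_i(Cb_i)^C\le e^{Cp}$ choices of polynomials.

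To a chain, associate $w=\sum_i1_{Q_i}\,\psi_j*\operatorname{sign}P_i$. By (6) and a union bound, there is $C_2$ such that almost surely, for all large $n$ and all chains,
$$|\langle w,\psi_j*\xi\rangle|\le C_2N^{-\alpha}\sqrt p\,\|w\|_2 .\tag{13}$$
Call a rational disc $B$ *marked* if, for infinitely many $n$, some chain inside $B$ satisfies
$$\langle w,\psi_j*Z\rangle>C_2\gamma^{-1/2}N^{-\alpha}\sqrt p\,\|w\|_2 .$$
Let $\hat\Gamma$ be the complement of the union of the unmarked discs. By (13), a disc whose closure misses $\Gamma$ is unmarked. Thus $\hat\Gamma\subset\Gamma$.

**Step 3: Steep arcs are marked.** Suppose that $B$ contains a point of $\Gamma$ where $|\nabla g|>\lambda$. Choose a small rational disc $B'$ with closure in $B$, such that $\Gamma\cap B'$ is a single nearly straight arc and $\partial_eg>\lambda$ near $\bar B'$ for some unit vector $e$.

List the squares within distance $\varepsilon$ of this arc, in the order in which the arc reaches their $\varepsilon$-neighbourhoods. For large $n$, consecutive centres are within $4r$, and $p\asymp\operatorname{length}(\Gamma\cap B')/r$, so $p\ge n$.

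Let $B_i$ be the disc of radius $5r$ about $z_i$. Let $f_ir^\nu$ be the best uniform error of a polynomial of degree less than $m$ approximating $g$ on $B_i$. Then $f_i\le F_r$ on $B_i$. The discs have bounded overlap, and each contains a piece of the arc of length at least $r$. By (12), $\sum_if_i\le Cp$ for infinitely many $n$.

For such $n$, rounding coefficients gives polynomials with $|g-P_i|\le C(1+f_i)r^\nu$ on $B_i$. Since $Q_{i+1}\subset B_i\cap B_{i+1}$, they form a chain if $C_1$ is a large enough constant.

Put $u=1_{\bigcup Q_i}\,\psi_j*X$. In the $\varepsilon$-neighbourhood of the arc, $\psi_j*X$ is asymptotic to the filtered profile of a straight edge. This profile is nonzero and does not depend on the direction of the edge. Hence $\|u\|_2^2\ge c\,pr\varepsilon$. On the other hand, $\partial_eg>\lambda$ gives
$$\|w-u\|_2^2\le C\sum_i\operatorname{Leb}\{z\in B_i:|g(z)|\le C(1+f_i)r^\nu\}\le C\,pr^{1+\nu}/\lambda\le C\delta\,pr\varepsilon .$$
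Fix $\delta$ so that $\|w-u\|_2\le\|u\|_2/4$. Then
$$\langle w,\psi_j*X\rangle=\langle w,u\rangle\ge c\sqrt{pr\varepsilon}\,\|w\|_2 .$$

By (13), the disc $B$ is marked provided that $\gamma rN^{2\alpha-1}>(2C_2/c)^2$. Now
$$\gamma rN^{2\alpha-1}=\gamma(Nr^\nu)^{1/\nu}\ge(\delta c_2)^{1/\nu},$$
so this holds when $c_2$ is large. We have proved the inclusions in part 2. On the event $\min_\Gamma|\nabla g|>\lambda$ we have $\hat\Gamma=\Gamma$, and Lemma 10 recovers $X$.

### D.3 The Remaining Assertions

The field has full support in $C^1$, so the events in parts 1 and 2 both have positive probability for every $t$. The first gives an absolutely continuous part of $\mathbb P_t$. The second gives a singular part, since $\hat\Gamma=\emptyset$ almost surely under $\pi_t$, by (13).

As $t\to0$, the probability of the second event tends to one. As $t_0\to\infty$, so does the probability of the first event at time $t_0$. Restricted to that event, $\sqrt{\gamma_t}X_0+\xi$ has a density for $t\ge t_0$. This density evolves under the Ornstein–Uhlenbeck semigroup and converges in $L^1$ to its mean. Letting $t\to\infty$ and then $t_0\to\infty$ gives $\mathrm{TV}(\mathbb P_t,\pi_t)\to0$. ∎
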